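# Fairly Dividing Non-identical Random Items: A Sharp Threshold and Tight Sample Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when $m$ indivisible goods can be divided fairly and efficiently among $n$ agents with additive utilities, and how many utility values must be read to do so. Each good $j$ has its own distribution $\mathcal U_j$ on $[0,1]$, from which the agents' utilities are drawn independently. Kale, Kulkarni and Garg showed that an envy-free allocation of maximum social welfare is likely to exist once $m$ exceeds a large multiple of $n\log n$. They obtained approximate versions of this guarantee from $O(\log m)$ or $O(\log^2 m)$ samples per good.

We determine the sharp threshold. For non-atomic distributions whose average variance is bounded away from zero, such allocations appear at $m=(1\pm o(1))\,n\log n/\Gamma$, where $\Gamma$ is the value of an explicit three-variable maximization.

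We then turn to sampling, for densities bounded above and away from zero on $[0,1]$. Let $m\ge(2+\gamma)n\log n/\log\log n$ for a constant $\gamma>0$, and let $\varepsilon\ge\log^3n/n$. With $O(n^{2n/m}+1/\varepsilon)$ samples per good, an online algorithm achieves exact envy-freeness and a $1-\varepsilon$ fraction of the maximum welfare with high probability. In this range of $m$, and also when $m\ge2n$ is a multiple of $n$, we find the total number of samples needed for envy-freeness with probability $0.99$. It is $\Theta(m\,n^{2n/m})$ for $m\le n\log n$ and $\Theta(\sqrt{mn\log n})$ for larger $m$.

## 1 Introduction

A platform that distributes jobs, housing or computing resources would like each resource to go where it is most useful, without leaving any participant wishing for someone else's share. The first goal is *maximum social welfare* and the second is *envy-freeness*. With indivisible goods the two can be incompatible, and a single good already rules out envy-freeness. Random instances are better behaved, provided there are enough goods. A large instance brings a second difficulty, since asking every agent about every good is expensive. This leads to our question.

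*How many random goods are needed for envy-freeness and maximum social welfare to hold together, and how many utilities must be sampled to find a fair and efficient allocation?*

Dickerson et al. (2014) proved that the welfare-maximizing allocation is likely to be envy-free when $m\ge Cn\log n$ for a large constant $C$. Manurangsi and Suksompong (2020) observed that this fails for $m=n\log n-\omega(n)$, because some agent receives nothing. For identically distributed utilities they also showed that envy-freeness alone is achievable whenever $m\ge2n$ is a multiple of $n$. They later proved that round robin is envy-free for $m\ge Cn\log n/\log\log n$, which is the right order without divisibility (Manurangsi and Suksompong 2021). Bai and Gölz (2022) let the distribution depend on the agent. Recent work treats subsidies (Wu 2026) and non-additive valuations (Manurangsi 2026).

The work closest to ours is that of Kale, Kulkarni and Garg (2025), who let the distribution depend on the good. They extended the $Cn\log n$ bound to this model and obtained envy-freeness for multiples $m\ge5n$ of $n$. They also proposed giving each good to the best of a few randomly sampled agents. Query complexity has been studied in other models of fair division, including bundle queries for envy-freeness up to one good (Oh, Procaccia and Suksompong 2021; Dupré la Tour and Igarashi 2026) and noisy queries (Li et al. 2026).

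We sharpen both the existence and the sampling results of Kale et al. First, we find the leading constant of the $n\log n$ threshold. Second, for bounded densities, we give algorithms that need fewer goods and fewer samples, together with matching lower bounds. To our knowledge, the threshold constant and the tight sample bounds are new even when all utilities are uniform on $[0,1]$.

### 1.1 Our Model

**Fair allocation problem.** There are agents $N=\{1,\dots,n\}$, with $n\ge2$, and goods $M=\{1,\dots,m\}$. Throughout, $r=m/n$. Agent $i$ has utility $u_i(j)\in[0,1]$ for good $j$, and $u_i(S)=\sum_{j\in S}u_i(j)$. An allocation is a partition $A=(A_1,\dots,A_n)$ of all of $M$.

**Distributions of utilities.** The utilities are mutually independent, with $u_i(j)\sim\mathcal U_j$. The number of goods and the distributions may vary with $n$. Let $U_j,U_j'$ be independent draws from $\mathcal U_j$, let $\mu_j=\mathbb E U_j$, and write $\langle f_j\rangle=\frac1m\sum_jf_j$ for an average over goods. The *gap* of the instance is
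$$g=\langle g_j\rangle,\qquad g_j=\mathbb E\max\{U_j,U_j'\}-\mu_j=\tfrac12\mathbb E|U_j-U_j'|.$$
It satisfies $\langle\operatorname{Var}U_j\rangle\le g\le\langle\mu_j\rangle$.

The distributions are *PDF-bounded* if there are constants $0<\alpha\le1\le\beta$ such that every $\mathcal U_j$ has a density between $\alpha$ and $\beta$ on all of $[0,1]$. This is the condition used in the matching and continuous sampling proofs of Kale et al. It implies $\mu_j\ge\alpha/2$ and $\operatorname{Var}U_j\ge\alpha/12$, and hence $g\ge\alpha/12$.

**Fairness and efficiency notions.** Agent $i$ envies agent $k$ if $u_i(A_k)>u_i(A_i)$. An allocation is *envy-free* (EF) if no agent envies another. Its welfare is $\sum_iu_i(A_i)$. It is *MSW* if its welfare is the largest possible, and *$(1-\varepsilon)$-MSW* if its welfare is at least $1-\varepsilon$ times that.

**Samples.** One sample reveals one value $u_i(j)$ of the algorithm's choice. An *online* algorithm sees the goods one at a time and allocates each irrevocably before the next arrives. Our algorithms know $n$, $m$ and the constants in the hypotheses, but not the distributions. Our lower bounds allow randomized, adaptive, offline algorithms that know the distributions.

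Logarithms are natural. "With high probability" (w.h.p.) means with probability tending to $1$ as $n\to\infty$. Hidden constants may depend on the parameters declared to be constant.

## 2 Our Contribution and Techniques

We first describe the existence threshold, then the algorithms for many and for few goods, and finally the lower bounds.

### 2.1 Large Number of Items

Let $X_j=\max_iu_i(j)$ and $\varphi_j(t)=\mathbb Ee^{tU_j}$, and define
$$\Psi(\tau)=\big\langle1-\mathbb Ee^{-\tau X_j}\big\rangle,\qquad\Phi(t,\rho)=\big\langle\varphi_j(t)^\rho-1\big\rangle,$$
$$\Gamma=\sup_{t>0,\ \sigma,\rho\in(0,1]}R(t,\sigma,\rho),\qquad R(t,\sigma,\rho)=\frac{\rho\,\Psi(\sigma t)-\sigma\,\Phi(t,\rho)}{\sigma+\rho}.\tag{1}$$

**Theorem 2.1.** *Let the distributions be non-atomic. Then $g^2/12\le\Gamma\le1$, and the following hold.*

*(a) For all $n$ and $m$, an EF and MSW allocation exists with probability at least $1-3(ne^{-\Gamma m/n})^{2/3}$. In particular, one exists w.h.p. if $m\ge(1+\gamma)n\log n/\Gamma$ for a constant $\gamma>0$.*

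*(b) If $g\ge g_0$ and $m\le(1-\gamma)n\log n/\Gamma$ for constants $g_0,\gamma\in(0,1)$, then w.h.p. no allocation is both EF and MSW.*

Part (a) gives probability $1-1/m$ as soon as $\Gamma m/n\ge\log n+\frac32\log(3m)$, which recovers Theorem 2.1 of Kale et al. Neither part needs densities, and the supports may differ between goods. With bounded densities, the threshold depends asymptotically only on the average of the distributions.

**Corollary 2.1.** *If the distributions are PDF-bounded and $\varphi=\langle\varphi_j\rangle$, then*
$$\Gamma=\max_{0<\tau\le t}\frac{t(1-e^{-\tau})-\tau(\varphi(t)-1)}{t+\tau}+O(1/n).$$

For uniform utilities, numerical maximization gives about $0.0513$, near $\tau=0.36$ and $t=0.49$. The threshold is then about $19.5\,n\log n$, far above the point at which empty bundles disappear.

Envy arises from three simultaneous deviations. One agent wins too little, another wins an unusually good bundle, and the first agent happens to value that bundle highly. A union bound over pairs counts deviations of the first two kinds even when they are too rare to occur for any of the $n$ agents. The exponents $\sigma$ and $\rho$ remove this overcount. Such fractional moments are familiar from the coding bound of Gallager (1965). For the converse, we show that the optimality conditions of (1) describe three deviations that do occur together.

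### 2.2 Sampling Algorithms

**Theorem 2.2.** *Let the distributions be PDF-bounded, let $m\ge(2+\gamma)n\log n/\log\log n$ for a constant $\gamma>0$, and let $\log^3n/n\le\varepsilon\le1$. There is an online algorithm that takes $O(n^{2/r}+1/\varepsilon)$ samples per good and w.h.p. returns an EF and $(1-\varepsilon)$-MSW allocation.*

The term $n^{2/r}$ is $o(\log n)$ throughout this range. It is $O(1)$ when $m\ge cn\log n$ for any constant $c>0$. The table compares the result with Theorems 2.3 and 2.4 of Kale et al.

| Source | Goods | Samples per good | Fairness | Welfare ratio |
|---|---|---|---|---|
| Kale et al. | $m\ge Cn\log n$, $C$ large | $O(\log m)$ | $0.8$-approximate EF | $0.9$ |
| Theorem 2.2 | $m\ge cn\log n$, any $c>0$ | $O(1)$ | EF | $0.9$ |
| Kale et al. | $m\ge Cn\log n$, $C$ large | $O(\log^2m)$ | EF | $1-1/\log n$ |
| Theorem 2.2 | $m\ge(2+\gamma)\frac{n\log n}{\log\log n}$ | $O(\log n)$ | EF | $1-1/\log n$ |

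To go below $n\log n$ goods, we sample the agents who currently hold the fewest goods. Bundle sizes then stay within two of each other w.h.p. An agent can envy another only if she values almost every good in the other bundle close to $1$.

If only envy-freeness is required and $m/(n\log n)\to\infty$, most goods need not be sampled at all.

**Theorem 2.3.** *Let the distributions be arbitrary, with $g\ge g_0>0$, and let $m\ge25\,n\log n/g_0^2$. There is an online algorithm that returns an EF allocation with probability at least $1-1/n$. It takes at most two samples per good, and $(10/g_0)\sqrt{mn\log n}$ samples in total in expectation.*

A random allocation creates envy of order $\sqrt{r\log n}$. It is enough to give each agent an advantage of that order.

### 2.3 Small Number of Items

**Theorem 2.4.** *Let the distributions be PDF-bounded, let $r$ be an integer with $2\le r\le\log n$, let $\log^3n/n\le\varepsilon\le1$, and let $\delta\in(0,1)$ be constant. There is a polynomial-time offline algorithm that takes $O(mn^{2/r}+m/\varepsilon)$ samples and returns an EF and $(1-\varepsilon)$-MSW allocation with probability at least $1-\delta-o(1)$. For $\varepsilon=\log^3n/n$ it succeeds w.h.p.*

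This lowers the requirement $m\ge5n$ of Kale et al. to $m\ge2n$, the bound known for identical distributions. Threshold matchings, and the deletion of dangerous edges when $r=2$, are due to Manurangsi and Suksompong (2020). We save samples by serving most agents greedily and matching only a small remainder.

### 2.4 Lower Bounds

Fix a constant $\gamma\in(0,1/2)$. Call $m$ *admissible* if $m\ge2n$ is a multiple of $n$, or if $m\ge(2+\gamma)n\log n/\log\log n$. Let
$$q(n,m)=\begin{cases}m\,n^{2n/m}&\text{if }m\le n\log n,\\ \sqrt{mn\log n}&\text{if }m>n\log n.\end{cases}$$

**Theorem 2.5.** *Let the distributions be PDF-bounded, let $m\ge n$, and consider any algorithm that takes at most $Q$ samples.*

*(a) For every constant $\delta>0$ there is a constant $c>0$ such that, if $m$ is admissible and $Q\le c\,q(n,m)$, the output is EF with probability at most $\delta+o(1)$.*

*(b) If $\log^3n/n\le\varepsilon\le1/(32\beta)$ and $Q\le m/(32\beta\varepsilon)$, then w.h.p. the output is not $(1-\varepsilon)$-MSW.*

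*(c) If $m\le(2-\gamma)n\log n/\log\log n$, the fractional part of $m/n$ lies in $[\gamma,1-\gamma]$, and $Q\le n^2/\log n$, then w.h.p. the output is not EF.*

Part (c) shows that the constant $2$ in Theorem 2.2 is optimal. For $m$ away from the multiples of $n$, order $n\log^2n$ samples suffice just above $2n\log n/\log\log n$, while $n^2/\log n$ samples do not suffice just below it. Parts (a) and (b) match our algorithms.

**Corollary 2.2.** *For PDF-bounded distributions and admissible $m$, the number of samples needed to find an EF allocation with probability $0.99$ is $\Theta(q(n,m))$. If the allocation must also be $(1-\varepsilon)$-MSW, where $\log^3n/n\le\varepsilon\le1/(32\beta)$, the number is $\Theta(q(n,m)+m/\varepsilon)$.*

**Organization.** Section 3 collects standard tools. Section 4 proves the threshold. Sections 5 and 6 give the algorithms for few and for many goods, and Section 7 proves the lower bounds.

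## 3 Preliminaries

In the first two lemmas, $Y$ is a sum of independent random variables with values in $[0,1]$.

**Lemma 3.1 (Chernoff).** *If $\mathbb EY\ge\nu$, then $\Pr[Y\le\nu/2]\le e^{-\nu/8}$. If $\mathbb EY\le\nu$, then $\Pr[Y\ge2\nu]\le e^{-\nu/3}$.*

**Lemma 3.2 (Berry–Esseen; Esseen 1942).** *If $Y$ has variance $v>0$, the distribution function of $(Y-\mathbb EY)/\sqrt v$ is uniformly within $C_0/\sqrt v$ of the standard normal one, for an absolute constant $C_0$. Hence there is an absolute constant $v_0$ such that $\Pr[Y\ge\mathbb EY+\sqrt v]\ge e^{-2}$ whenever $v\ge v_0$.*

**Lemma 3.3 (Change of measure).** *Let $\tilde P$ have relative entropy at most $d$ with respect to $P$. If $\tilde P(E)>0$, then $P(E)\ge\exp(-(d+1)/\tilde P(E))$.*

*Proof.* The data-processing inequality, applied to the indicator of $E$, gives $d\ge\tilde P(E)\log(1/P(E))-\log2$. ∎

To *tilt* a random variable $Z$ by $t$ means to reweight its law by $e^{tZ}/\mathbb Ee^{tZ}$. The relative entropy of the new law is $t\,\tilde{\mathbb E}Z-\log\mathbb Ee^{tZ}$, where $\tilde{\mathbb E}Z$ is the new mean.

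### 3.1 Matchings in Random Bipartite Graphs

We need a simple form of the resilience of perfect matchings (Sudakov and Vu 2008; Manurangsi and Suksompong 2020).

**Lemma 3.4.** *Let $n\ge3$, and let $G$ be a bipartite graph with $K\le n$ vertices on each side. Suppose its edges appear independently, each with probability at least $100\log n/K$. With probability at least $1-n^{-3}$, the graph has a perfect matching even after any deletion that removes at most two edges at each vertex.*

*Proof.* By Hall's theorem, it suffices that an edge survives between any sets $S,S'$ on opposite sides with $|S|+|S'|=K+1$. Let $a=\min\{|S|,|S'|\}$. At most $2a$ edges between the sets are deleted. The expected number of edges between them is at least $50a\log n$, so by Lemma 3.1 there are at most $2a$ with probability at most $n^{-6a}$. There are at most $2n^{2a}$ pairs of sets for each $a$, and $\sum_{a\ge1}2n^{-4a}\le n^{-3}$. ∎

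## 4 Envy-freeness for Large Number of Goods

We begin with two lemmas about the maximization (1).

**Lemma 4.1.** *Let $g\ge g_0>0$. Then $g^2/12\le\Gamma\le1$. The supremum is attained at a point with $\max\{\sigma,\rho\}=1$ and $t\le T$, where $T$ depends only on $g_0$.*

*Proof.* We have $\Psi(\tau)\le\min\{1,\tau\}$ and $\Phi\ge0$, so $\Gamma\le1$. For $y\in[0,1]$ we have $1-e^{-y}\ge y-y^2/2$ and $e^y-1\le y+y^2$. Since $\mathbb EX_j\ge\mu_j+g_j$, this gives $R(t,1,1)\ge(tg-\frac32t^2)/2$ for $t\le1$. Taking $t=g/3$ yields $\Gamma\ge g^2/12$.

Let $a=\max\{\sigma,\rho\}$. Jensen's inequality gives $\varphi_j(at)^{1/a}\le\varphi_j(t)$, so replacing $(t,\sigma,\rho)$ by $(at,\sigma/a,\rho/a)$ does not decrease $R$. We may therefore restrict to points with $\max\{\sigma,\rho\}=1$ and $R\ge c:=g_0^2/12$.

At such a point $\rho\Psi(\sigma t)-\sigma\Phi(t,\rho)\ge c$. Hence $\rho\ge c$, $\sigma t\ge c$ and $\sigma\Phi(t,\rho)\le1$. By Jensen's inequality and $\langle\mu_j\rangle\ge g_0$,
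$$e^{cg_0t}-1\le\Phi(t,\rho)\le1/\sigma\le t/c.$$
This bounds $t$ by some $T=T(g_0)$. All these points lie in the compact box $[c,T]\times[c/T,1]\times[c,1]$, on which $R$ is continuous. ∎

Fix such a maximizer $(t,\sigma,\rho)$, and set
$$y_j=\varphi_j(t)^\rho,\qquad z_j=\frac{\varphi_j'(t)}{\varphi_j(t)},\qquad\kappa_j=tz_j-\log\varphi_j(t).$$
Here $z_j\in[0,1]$ and $\kappa_j\in[0,T]$ are the mean and the relative entropy of $U_j$ tilted by $t$. Also $y_j\in[1,e^T]$. With $I(\tau)=\Psi(\tau)-\tau\Psi'(\tau)$, define
$$I_1=I(\sigma t),\qquad I_2=\langle y_j\log y_j-y_j+1\rangle,\qquad I_3=\langle y_j\kappa_j\rangle.$$
These will be the costs of the three deviations described in Section 2.1.

**Lemma 4.2.** *The number $x:=\Psi'(\sigma t)$ equals $\langle y_jz_j\rangle$. Moreover,*
$$I_1\le\Gamma,\qquad I_2\le\Gamma,\qquad I_1+I_2+I_3=2\Gamma,$$
*and $I_2=\Gamma$ if $\rho<1$.*

*Proof.* The function
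$$D=\frac{\Gamma-\Psi(\sigma t)}\sigma+\frac{\Gamma+\Phi(t,\rho)}\rho=\Big(\frac1\sigma+\frac1\rho\Big)(\Gamma-R)$$
is nonnegative on the domain of (1) and vanishes at the maximizer. Its derivatives there are
$$\partial_tD=\langle y_jz_j\rangle-x,\qquad\partial_\sigma D=\frac{I_1-\Gamma}{\sigma^2},\qquad\partial_\rho D=\frac{I_2-\Gamma}{\rho^2}.$$
The first is zero. Each of the other two is nonpositive, and is zero unless its variable equals $1$. Thus $(\Gamma-I_1)/\sigma=\Gamma-I_1\ge0$ and $(\Gamma-I_2)/\rho=\Gamma-I_2\ge0$. Substituting $\Psi(\sigma t)=I_1+\sigma tx$ and $\Phi(t,\rho)=\rho(tx-I_3)-I_2$ into $D=0$ gives $2\Gamma-I_1-I_2-I_3=0$. ∎

**Proof of Theorem 2.1.** Non-atomicity gives $g>0$, so Lemma 4.1 provides the bounds on $\Gamma$. Almost surely the MSW allocation $A$ is unique and gives each good to the agent who values it most. The recipients are independent and uniform, and are independent of $(X_j)_j$.

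Let $\mathcal F$ record $A$ and all the $X_j$. Given $\mathcal F$, the values $u_i(j)$ with $j\notin A_i$ are independent, and each has the law of $U_j$ conditioned on $U_j\le X_j$.

*Part (a).* These conditional laws are stochastically dominated by $\mathcal U_j$. Markov's inequality therefore gives
$$\Pr[i\text{ envies }k\mid\mathcal F]\le e^{-tu_i(A_i)}\prod_{j\in A_k}\varphi_j(t).$$
Sum over $i$ and $k$, and use $\sum a_i\le(\sum a_i^p)^{1/p}$ for $a_i\ge0$ and $0<p\le1$. We obtain
$$\Pr[A\text{ is not EF}\mid\mathcal F]\le V^{1/\sigma}W^{1/\rho},\qquad V=\sum_ie^{-\sigma tu_i(A_i)},\quad W=\sum_k\prod_{j\in A_k}y_j.$$
By independence across goods,
$$\mathbb EV=n\prod_j\Big(1-\frac{1-\mathbb Ee^{-\sigma tX_j}}n\Big)\le ne^{-r\Psi(\sigma t)},\qquad\mathbb EW=n\prod_j\Big(1+\frac{y_j-1}n\Big)\le ne^{r\Phi(t,\rho)}.$$

Let $\Delta=\Gamma r-\log n$, which we may assume is positive. Except with probability $2e^{-2\Delta/3}$, both $V$ and $W$ are at most $e^{2\Delta/3}$ times their means. In that case, since $\Psi(\sigma t)/\sigma-\Phi(t,\rho)/\rho=(1/\sigma+1/\rho)\Gamma$,
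$$V^{1/\sigma}W^{1/\rho}\le\exp\Big(-\Big(\frac1\sigma+\frac1\rho\Big)\frac\Delta3\Big)\le e^{-2\Delta/3}.$$
The total failure probability is at most $3e^{-2\Delta/3}$.

*Part (b).* Write $L=\log n$. If $r\le L/2$, the number of empty bundles has mean at least $n^{1/2-o(1)}$ and variance at most its mean. So w.h.p. some agent receives nothing and is envious. We may thus assume $L/2\le r\le12L/g_0^2$.

Put $\zeta=\gamma g_0^2/(48(T+1))$ and $\tau=\sigma t+\zeta$. On $[0,T+1]$, the function $-\Psi''(w)=\langle\mathbb EX_j^2e^{-wX_j}\rangle$ lies between $g_0^2e^{-T-1}$ and $1$. Also $I'(w)=-w\Psi''(w)$. With the positive constant $\xi=\zeta g_0^2e^{-T-1}/3$, it follows that
$$\Psi'(\tau)\le x-3\xi,\qquad rI(\tau)\le rI_1+\gamma L/4.\tag{2}$$

Call agent $i$ *poor* if $|A_i|\le L^{3/2}$ and $u_i(A_i)\le r(x-2\xi)$. Call agent $k$ *rich* if
$$|A_k|\le L^{3/2},\qquad\sum_{j\in A_k}z_j\ge r(x-\xi),\qquad\sum_{j\in A_k}\kappa_j\le rI_3+\gamma L/4.$$
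Both properties are determined by $\mathcal F$. We show that some poor agent envies some rich agent.

*Step 1: the probability of being poor.* Tilt each of the independent variables $X_j\mathbf 1[j\in A_i]$ by $-\tau$. The normalizing constants are $1-(1-\mathbb Ee^{-\tau X_j})/n$. Under the new law, $u_i(A_i)$ has mean $r\Psi'(\tau)+o(1)$ and variance $O(L)$, and $|A_i|$ has mean $O(L)$. By (2) and the inequalities of Chebyshev and Markov, $i$ is then poor with probability $1-o(1)$. The total relative entropy is $rI(\tau)+o(1)$. By Lemma 3.3,
$$p_1:=\Pr[i\text{ is poor}]\ge\exp(-rI_1-\gamma L/4-o(L)).$$

*Step 2: the probability of being rich.* Change the probability of $j\in A_k$ from $1/n$ to $y_j/n$, independently for each $j$. The three quantities in the definition now have means $O(L)$, $rx$ and $rI_3$, and variances $O(L)$. So $k$ is rich with probability $1-o(1)$. Good $j$ contributes $(y_j\log y_j-y_j+1)/n+O(n^{-2})$ to the relative entropy. Hence
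$$p_2:=\Pr[k\text{ is rich}]\ge\exp(-rI_2-o(L)).$$

*Step 3: both kinds of agents occur.* Lemma 4.2 gives $rI_1,rI_2\le r\Gamma\le(1-\gamma)L$, so $np_1$ and $np_2$ tend to infinity. For $i\ne k$ and disjoint sets $S,S'$ of size at most $L^{3/2}$,
$$\Pr[A_i=S,A_k=S']=n^{-|S|-|S'|}(1-2/n)^{m-|S|-|S'|}\le(1+o(1))\Pr[A_i=S]\Pr[A_k=S'],$$
uniformly in $S$ and $S'$. The values $X_j$ on disjoint sets are independent. Thus two given agents are both poor with probability at most $(1+o(1))p_1^2$, and both rich with probability at most $(1+o(1))p_2^2$. By Chebyshev's inequality, w.h.p. there are at least $np_1/2$ poor agents and at least $np_2/2$ rich agents.

In addition, except with probability $m(1-n^{-1/2})^n=o(1)$, every $\mathcal U_j$ puts mass at most $n^{-1/2}$ above $X_j$. Fix an outcome of $\mathcal F$ with all these properties.

*Step 4: envy occurs.* Let $i$ be poor and let $k\ne i$ be rich. For $j\in A_k$, the conditional law of $u_i(j)$ is within $n^{-1/2}$ of $\mathcal U_j$ in total variation. Since $t\le T$, tilting it by $t$ gives mean $z_j+O(n^{-1/2})$ and relative entropy $\kappa_j+O(n^{-1/2})$.

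After these tilts, $u_i(A_k)$ has mean at least $r(x-\xi)-o(1)$ and variance at most $L^{3/2}$. It therefore exceeds $r(x-2\xi)$ with probability $1-o(1)$. Lemma 3.3 gives, uniformly over such pairs,
$$\Pr[i\text{ envies }k\mid\mathcal F]\ge p_3:=\exp(-rI_3-\gamma L/4-o(L)).$$

Given $\mathcal F$, these events are independent for distinct ordered pairs $(i,k)$, because they involve disjoint sets of utilities. There are at least $n^2p_1p_2/8$ such pairs. By Lemma 4.2,
$$n^2p_1p_2p_3\ge\exp(2L-2r\Gamma-\gamma L/2-o(L))\ge n^\gamma$$
for large $n$. So $A$ is EF with conditional probability at most $\exp(-n^\gamma/8)$. ∎

**Proof of Corollary 2.1.** The proofs of Lemmas 4.1 and 4.2 remain valid if every $X_j$ is replaced by the constant $1$. Since $\mathbb E(1-X_j)\le1/(\alpha n)$ and both maximizers have $t\le T$, this replacement changes $\Gamma$ by at most $T/(\alpha n)$. So take $\Psi(\tau)=1-e^{-\tau}$.

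Suppose the maximizer has $\rho<1$. Then $\sigma=1$, $x=e^{-t}$ and $I_2=\Gamma\ge I_1$. On the other hand, $y\log y-y+1\le\frac12y\log^2y$ for $y\ge1$, and $0\le\log y_j\le tz_j\le t$. Therefore
$$I_2\le\tfrac12t^2\langle y_jz_j\rangle=\tfrac12t^2e^{-t}<1-(1+t)e^{-t}=I_1,$$
a contradiction. Hence $\rho=1$, and substituting $\tau=\sigma t$ in (1) gives the formula. ∎

## 5 Envy-freeness for Small Number of Goods

Given a tolerance $\eta$, say that agent $i$ *likes* good $j$ if $u_i(j)\ge1-\eta$. This has probability at least $\alpha\eta$. We will give every good to an agent who likes it, with $\eta\le\varepsilon$. The welfare is then at least $(1-\varepsilon)m$, so the allocation is $(1-\varepsilon)$-MSW.

**Algorithm 1: Sample, then match (for $r\ge3$).**

1. Set $\eta=\min\{\varepsilon,\ \delta n^{-2/r}/(2e\beta)\}$ and $K=\lceil100\log n/(\alpha\eta)\rceil$.
2. For $i=1,\dots,n-K$, sample agent $i$'s utilities for the unallocated goods in index order. Give her each good she likes, and stop when she has $r$. Fail if she runs out of goods, or if this whole step needs more than $\lceil2m/(\alpha\eta)\rceil$ samples.
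3. Split the remaining $rK$ goods into $r$ batches of size $K$, in index order.
4. For each batch, sample its utilities for the last $K$ agents and form the graph of liked pairs. Relabel these agents by a fresh uniformly random permutation, compute a perfect matching of the relabeled graph, and allocate along it. Fail if there is none.

**Proof of Theorem 2.4.**

**Case 1: $r\ge3$.** For large $n$ we have $\eta\ge\log^3n/n$, so $2\le K<n$. Step 4 takes $rK^2=O(r\log^2n/\eta^2)=O(m/\eta)$ samples. The total is thus $O(m/\eta)=O(mn^{2/r}+m/\varepsilon)$.

We first bound the probability of failure. When an agent begins Step 2, her utilities are unsampled and at least $rK$ goods remain. She likes a good in each of $r$ disjoint groups of $K$ goods, except with probability $r(1-\alpha\eta)^K\le rn^{-100}$. Each sample is liked with probability at least $\alpha\eta$ given the past, and at most $m$ samples of Step 2 are liked. By Lemma 3.1, the budget is exceeded with probability at most $e^{-m/4}$. By Lemma 3.4, Step 4 fails with probability at most $rn^{-3}$. So the event $E$ that the algorithm completes holds w.h.p.

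Let $w_i(j)=e^{-(1-u_i(j))/\eta}$. The density bound gives $\mathbb Ew_i(j)\le\beta\eta$. We claim that for $i\ne k$,
$$\mathbb E\Big[\mathbf 1_E\prod_{j\in A_k}w_i(j)\Big]\le(2\beta\eta)^r.\tag{3}$$

Suppose first that $i\le n-K$ or $k\le n-K$. Condition on the random permutations and on which sampled pairs were liked. This determines the run of the algorithm and leaves the utilities independent. Each pair $(i,j)$ with $j\in A_k$ is either unsampled or known not to be liked. In both cases $w_i(j)$ has conditional mean at most $\beta\eta$, and (3) follows.

Now let $i,k>n-K$, and condition on a successful Step 2. The batches are independent. In one batch, let $E'$ be the event that a perfect matching exists, and let $\pi$ be the matching chosen. The agents' utility vectors are identically distributed and their labels are random. So $\mathbb E[\mathbf 1_{E'}w_i(\pi(k))]$ is the same for all $K-1$ choices of $k\ne i$. Summing over these choices bounds it by $K\beta\eta/(K-1)\le2\beta\eta$. Multiplying over batches proves (3).

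On $E$ we have $u_i(A_i)\ge r(1-\eta)$, so $i$ can envy $k$ only if the product in (3) exceeds $e^{-r}$. By Markov's inequality and a union bound, the algorithm completes with envy with probability at most
$$n^2(2e\beta\eta)^r\le\delta^r\le\delta.$$
If $\varepsilon=\log^3n/n$, the left side is $o(1)$.

**Case 2: $r=2$.** Here $mn^{2/r}=mn$, so we may sample every utility. Set $\eta=\log^3n/n$ and $p=2\beta\eta$. By Lemma 3.4, w.h.p. the first $n$ goods can be matched to agents who like them. Let $f(k)$ be the good matched to $k$.

Define a graph $H$ on the agents by joining distinct $i$ and $k$ if $u_i(f(k))\ge1-2\eta$ or $u_k(f(i))\ge1-2\eta$. By Lemma 3.1, w.h.p. every row and column of the utility matrix of the first $n$ goods has at most $2pn$ entries of value at least $1-2\eta$. Then $H$ has maximum degree at most $d=4pn=O(\log^3n)$. Condition on such an outcome of the first $n$ goods.

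For each remaining good $j$, let $W_j=\{i:u_i(j)\ge1-2\eta\}$. From the graph of liked pairs on these goods, delete $(k,j)$ whenever $W_j$ contains an $H$-neighbor of $k$. We bound the deletions on each side.

- For a fixed agent $k$, the edges $(k,j)$ are deleted independently, each with probability at most $dp^2$. She loses two or more edges with probability at most $(ndp^2)^2=n^{-2+o(1)}$.
- If a good $j$ loses three or more edges, then $W_j$ spans two distinct edges of $H$. These are disjoint or share a vertex, so the probability is at most $(nd)^2p^4+nd^2p^3=n^{-2+o(1)}$.

Thus w.h.p. every vertex loses at most two edges, and by Lemma 3.4 a perfect matching remains. Allocate along it. Every agent has utility at least $2-2\eta$. For $i$ to envy $k$, she must value both of $k$'s goods above $1-2\eta$, which the deletions exclude. ∎

## 6 Sampling with Large Number of Goods

Both online algorithms use the step proposed by Kale et al. (2025). A *contest* for good $j$ among a set $S_j$ of $s$ agents samples their utilities and gives the good to the one with the largest value, breaking ties uniformly at random.

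**Algorithm 2: Random contests.** For each good independently, with probability $p$, hold a contest among a uniformly random set of $s$ agents. Otherwise give the good to a uniformly random agent.

**Algorithm 3: Least-loaded contests.** For each good, hold a contest among the $s$ agents who currently have the fewest goods. Among agents with equally many goods, select those of smaller index.

**Lemma 6.1.** *For arbitrary distributions and $2\le s\le n$, Algorithm 2 is EF with probability at least $1-n^2\exp(-rp^2g^2/8)$.*

*Proof.* Fix $i\ne k$. The winner of a contest for $j$ has expected utility at least $\mu_j+g_j$. By symmetry among the agents,
$$a_j:=\mathbb E\big[u_i(j)\mathbf 1[j\in A_i]\big]\ge\frac{\mu_j+pg_j}n,\qquad\mathbb E\big[u_i(j)\mathbf 1[j\in A_k]\big]=\frac{\mu_j-a_j}{n-1}\le\frac{\mu_j}n.$$
The variables $Z_j=u_i(j)(\mathbf 1[j\in A_i]-\mathbf 1[j\in A_k])$ are independent and lie in $[-1,1]$. They satisfy $\mathbb EZ_j\ge pg_j/n$ and $\mathbb EZ_j^2\le2/n$. Using $e^y\le1+y+y^2$ for $|y|\le1$, and taking $t=pg/4$, we get
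$$\Pr[i\text{ envies }k]\le\prod_j\mathbb Ee^{-tZ_j}\le\exp(-r(tpg-2t^2))=\exp(-rp^2g^2/8).$$
A union bound over pairs finishes the proof. ∎

**Proof of Theorem 2.3.** Run Algorithm 2 with $s=2$ and $p=(5/g_0)\sqrt{\log n/r}\le1$. By Lemma 6.1, it fails with probability at most $n^{2-25/8}\le1/n$. The expected number of samples is $2pm=(10/g_0)\sqrt{mn\log n}$. ∎

For Algorithm 3, we call the number of goods an agent holds her *load*.

**Lemma 6.2.** *With probability at least $1-nm\,e^{1-n/s}$, the loads in Algorithm 3 never differ by more than two.*

*Proof.* Consider the first step at which the claim fails. Some agent moves from load $\ell+2$ to $\ell+3$ while an agent $i$ has load $\ell$. An agent of load $\ell+2$ was selected, so fewer than $s$ agents have load at most $\ell+1$. Hence at least $n-s$ earlier steps moved an agent from load $\ell+1$ to $\ell+2$.

At each of these steps, $i$ had load exactly $\ell$, because loads never decrease and the claim had not yet failed. She was therefore selected, and she lost. So $i$ lost her first $n-s$ contests at load $\ell$.

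Given the past, each contestant wins with probability $1/s$. For fixed $i$ and $\ell$, the event thus has probability at most $(1-1/s)^{n-s}\le e^{1-n/s}$. There are at most $nm$ choices of $(i,\ell)$. ∎

**Proof of Theorem 2.2.** Set
$$\theta=8\beta n^{2/r},\qquad s=\Big\lceil\frac2\alpha\max\{\theta,1/\varepsilon\}\Big\rceil,\qquad g_0=\frac\alpha{12}.$$
The hypothesis on $m$ gives $n^{2/r}\le(\log n)^{2/(2+\gamma)}$. Hence $\theta=o(r)$ and $s=O(n/\log^3n)$. If $r\ge25\log n/g_0^2$, run Algorithm 2 with $p=1$. Otherwise run Algorithm 3.

Condition on all the sets $S_j$ and all the winners. In both algorithms, $S_j$ depends on the utilities only through earlier winners. So the utility vectors of different goods remain independent, and that of good $j$ is conditioned only on which member of $S_j$ has the largest value. The winner's utility, which we write as $1-d_j$, is distributed as the maximum of $s$ draws from $\mathcal U_j$. Every other agent's utility is stochastically dominated by $\mathcal U_j$.

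Since $\Pr[d_j>y]\le e^{-\alpha sy}$, we have
$$\mathbb Ee^{\lambda d_j}\le2\qquad\text{for }0\le\lambda\le\alpha s/2.\tag{4}$$
Taking $\lambda=1/\varepsilon$ gives $\Pr[\sum_jd_j>\varepsilon m]\le(2/e)^m$. So w.h.p. the welfare is at least $(1-\varepsilon)m$.

For Algorithm 2, envy-freeness follows from Lemma 6.1. For Algorithm 3 we have $m=O(n\log n)$, so by Lemma 6.2 we may assume that the bundle sizes differ by at most two. This event is determined by the winners. All sizes then lie in $[r-2,r+2]$, and $i$ can envy $k$ only if
$$2+\sum_{j\in A_i}d_j-\sum_{j\in A_k}(1-u_i(j))>0.$$
For $j\in A_k$, stochastic domination gives $\mathbb Ee^{-\theta(1-u_i(j))}\le\beta/\theta<1$. Together with (4) and Markov's inequality, this yields
$$\Pr[i\text{ envies }k]\le e^{2\theta}\,2^{r+2}(\beta/\theta)^{r-2}=n^{-2}\cdot4^{1-r}e^{2\theta}(\theta/\beta)^2.$$
This is $o(n^{-2})$, because $r\to\infty$ and $\theta=o(r)$. A union bound over pairs completes the proof. ∎

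## 7 Lower Bounds on Sampling

Throughout this section the distributions are PDF-bounded and $m\ge n$. The *transcript* of an algorithm consists of its random bits and its samples, and it determines the output $A$. The *extended transcript* also reveals each recipient's utility for each of her goods. Given either transcript, the unrevealed utilities are independent and have their original laws.

**Lemma 7.1.** *W.h.p., every bundle of every EF allocation has size at least $\alpha r/4$. If $m\le n^2$, then w.h.p. every such bundle also has size at most $4r/\alpha$.*

*Proof.* By Lemma 3.1, w.h.p. $u_i(M)\ge\alpha m/4$ for all $i$. In an EF allocation, $|A_i|\ge u_i(A_i)\ge u_i(M)/n$. If $m\le n^2$, then w.h.p. also $\sum_iu_i(j)\ge\alpha n/4$ for all $j$. In that case
$$\tfrac14\alpha n|A_k|\le\sum_iu_i(A_k)\le\sum_iu_i(A_i)\le m.\qquad∎$$

Outputs that violate these size bounds contribute $o(1)$ to the probability of envy-freeness. We therefore only consider transcripts whose outputs satisfy them.

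**Lemma 7.2.** *Suppose $\beta\eta(Q+m)\le m/8$. Call a good* high *if its recipient values it at $1-\eta$ or more. W.h.p. at most $m/4$ goods are high, and hence the welfare is at most $m(1-3\eta/4)$.*

*Proof.* The extended transcript reveals at most $Q+m$ utilities, one after another. Given the past, each new one is at least $1-\eta$ with probability at most $\beta\eta$. The number of high goods is thus dominated by a binomial variable of mean at most $m/8$, and Lemma 3.1 applies. ∎

**Lemma 7.3.** *Fix an extended transcript, an integer $h\ge1$ and $\lambda\in(0,1)$. Let $P,B\subseteq N$ satisfy $u_i(A_i)\le h(1-\lambda)$ for $i\in P$ and $|A_k|\ge h$ for $k\in B$. If $|P||B|\ge2(Q+n)$, then $A$ is EF with conditional probability at most $\exp(-|P||B|(\alpha\lambda)^h/2)$.*

*Proof.* At least $|P||B|-Q-n\ge|P||B|/2$ pairs $(i,k)\in P\times B$ have $i\ne k$ and no revealed utility of $i$ for a good in $A_k$. For such a pair, with probability at least $(\alpha\lambda)^h$, agent $i$ values each of $h$ fixed goods of $A_k$ above $1-\lambda$. She then envies $k$. These events involve disjoint sets of utilities, so they are independent. ∎

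**Proof of Theorem 2.5(a).** Let $C\ge32/\alpha$ be a large constant, depending on $\alpha$ and $\delta$. Choose a constant $c_0\in(0,1]$ with $Ce^{-2/c_0}\le1/(16\beta)$.

**Case 1: $r\le c_0\log n$.** Put $\eta=Cn^{-2/r}\le1/(16\beta)$, and suppose
$$Q\le\frac m{16\beta\eta}=\frac{q(n,m)}{16\beta C}.$$
By Lemma 7.2, we may fix an extended transcript with at most $m/4$ high goods. Let $h=\lfloor r\rfloor\ge2$ and
$$P=\{i:u_i(A_i)\le h(1-\eta/4)\},\qquad B=\{k:|A_k|\ge h\}.$$
The size bound gives $m\le(h-1)n+4r|B|/\alpha$, so $|B|\ge\alpha n/(4r)$. We claim that $|P|\ge n/(4r)$.

Suppose first that $r\eta\ge4$. The welfare is at most $m(1-3\eta/4)$. So the number of agents with utility above $r(1-\eta/2)$ is at most
$$n\,\frac{1-3\eta/4}{1-\eta/2}\le n(1-\eta/4).$$
At least $\eta n/4\ge n/r$ agents remain. They lie in $P$, since $r(1-\eta/2)\le(r-1)(1-\eta/4)$.

Suppose next that $r\eta<4$. For large $n$ this is impossible when $r\ge(2+\gamma)\log n/\log\log n$, so admissibility implies $r=h$. An agent outside $P$ has utility above $r-1$, and so has at least $r$ goods. If $|P|<n/(4r)$, the bundles smaller than $r$ fall short by fewer than $n/4$ goods in total. Then fewer than $n/4$ bundles are larger than $r$, and at least $n/2$ agents outside $P$ have exactly $r$ goods. Each of them has at least $3r/4$ high goods. This gives at least $3m/8$ high goods, a contradiction. The claim follows.

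We now have $|P||B|\ge\alpha n^2/(16r^2)$. This is at least $2(Q+n)$ for large $n$, because $Q\le n^2/(8C)$ if $r=2$, and otherwise $r\ge3$ and $Q\le n^{5/3}\log n$. Lemma 7.3 with $\lambda=\eta/4$ bounds the conditional probability of envy-freeness by
$$\exp\Big(-\frac{\alpha n^2}{32r^2}\Big(\frac{\alpha C}4\Big)^hn^{-2h/r}\Big)\le\exp\Big(-\frac{\alpha(\alpha C/4)^h}{32(h+1)^2}\Big).$$
For large enough $C$, this is at most $\delta$ for every $h\ge2$.

**Case 2: $r>c_0\log n$.** Let $\Lambda=\sqrt{r\log n}$. In this range $q(n,m)\le e^{2/c_0}n\Lambda$. It therefore suffices to treat $Q\le c_1n\Lambda$ for a constant $c_1>0$ of our choice. Write $\mu(S)=\sum_{j\in S}\mu_j$.

We first show that, for a constant $c_2>0$ and every set $S$ with $|S|\ge\alpha r/4$,
$$\Pr[u_i(S)\ge\mu(S)+c_2\Lambda]\ge n^{-1/2}.\tag{5}$$
Take $b=\lfloor c_3\log n\rfloor$, where $c_3\le\alpha c_0/4$ is a small positive constant. Split $S$ into $b$ blocks of size at least $|S|/(2b)$. The utility of each block has variance at least $\alpha^2r/(96b)$, which is at least $v_0$ if $c_3$ is small enough. By Lemma 3.2, with probability at least $e^{-2b}\ge n^{-1/2}$, every block exceeds its mean by a standard deviation. The total excess is then at least $\alpha\sqrt{rb/96}$, which proves (5).

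Now fix a transcript, not extended. Obtain $\tilde u$ from $u$ by replacing each sampled utility with a fresh draw. Given the transcript, $\tilde u$ has the original product law.

Call an agent *light* if at most $2Q/n$ of her utilities were sampled. At least $n/2$ agents are light. Let $i$ be a light agent with the smallest $\mu(A_i)$. Then $\operatorname{Var}\tilde u_i(A_i)\le\mu(A_i)\le2r$. By Chebyshev's inequality, w.h.p.
$$\tilde u_i(A_i)\le\mu(A_i)+c_2\Lambda/2.$$
The values $\tilde u_i(A_k)$ for the other light agents $k$ are independent, and their bundles have size at least $\alpha r/4$. By (5), w.h.p. one of them satisfies
$$\tilde u_i(A_k)\ge\mu(A_k)+c_2\Lambda\ge\mu(A_i)+c_2\Lambda.$$
Finally, $u_i$ and $\tilde u_i$ differ on at most $2c_1\Lambda$ goods. So $u_i(A_k)-u_i(A_i)\ge(c_2/2-2c_1)\Lambda$, which is positive for $c_1=c_2/5$. ∎

**Proof of Theorem 2.5(b).** Lemma 7.2 applies with $\eta=2\varepsilon$, so w.h.p. the welfare is at most $m(1-3\varepsilon/2)$. The maximum welfare $\sum_jX_j$ falls short of $m$ by at most $m/(\alpha n)=o(\varepsilon m)$ in expectation. By Markov's inequality, w.h.p. it is at least $m(1-\varepsilon/4)$. The claim follows from $(1-\varepsilon)(1-\varepsilon/4)>1-3\varepsilon/2$. ∎

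**Proof of Theorem 2.5(c).** We use the obstruction of Manurangsi and Suksompong (2020): an agent with $h-1$ goods envies any bundle containing $h$ goods that she values above $1-1/h$.

Let $h=\lceil r\rceil\ge2$ and $\lambda=1/h$. Put $B=\{k:|A_k|\ge h\}$ and $P=N\setminus B$. From
$$h|B|\le m\le(h-1)n+4r|B|/\alpha$$
we get $|P|\ge\gamma n/h$ and $|B|\ge\alpha\gamma n/(4r)$. One of the two sets has size at least $n/2$, so $|P||B|=\Omega(n^2/r)=\omega(Q+n)$. The bound on $r$ gives $(\alpha/h)^h\ge n^{-2+\gamma-o(1)}$. By Lemma 7.3, the conditional probability of envy-freeness is at most $\exp(-n^{\gamma-o(1)})$. ∎

**Proof of Corollary 2.2.** The lower bounds are parts (a) and (b) of Theorem 2.5. For large $n$, Theorems 2.2 and 2.4 together cover all admissible $m$, using $O(mn^{2/r}+m/\varepsilon)=O(q(n,m)+m/\varepsilon)$ samples.

For envy-freeness alone, let $g_0=\alpha/12$. If $r\le25\log n/g_0^2$, take $\varepsilon=1$ and note that $m=O(q(n,m))$. For larger $r$ use Theorem 2.3, stopping if the number of samples exceeds twice its mean. By Lemma 3.1, this happens with probability $o(1)$. ∎

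## 8 Discussion and Future Work

For non-atomic distributions with gap bounded away from zero, we found the asymptotically exact number of goods at which envy-freeness and maximum welfare become compatible. For PDF-bounded distributions, a vanishing loss in welfare permits fewer goods, and we determined the number of samples up to constant factors for every admissible $m$.

Our algorithm for small multiples of $n$ is offline, and we do not know the smallest multiple that suffices online. The leading constants in Corollary 2.2 also remain open, as does the sample complexity when $m$ is not admissible but is very close to a multiple of $n$. Finally, our sampling results for $m=o(n\log n)$ use the fact that all distributions have the same upper endpoint. It would be interesting to understand that range for goods of different scales.

## References

Bai, Y.; and Gölz, P. 2022. Envy-free and Pareto-optimal allocations for agents with asymmetric random valuations. In *IJCAI*, 53–59.

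Dickerson, J. P.; Goldman, J.; Karp, J.; Procaccia, A. D.; and Sandholm, T. 2014. The computational rise and fall of fairness. In *AAAI*, 1405–1411.

Dupré la Tour, M.; and Igarashi, A. 2026. Computing EF1 allocations with few value queries. arXiv:2611.22376.

Esseen, C.-G. 1942. On the Liapounoff limit of error in the theory of probability. *Arkiv för Matematik, Astronomi och Fysik* A28: 1–19.

Gallager, R. G. 1965. A simple derivation of the coding theorem and some applications. *IEEE Transactions on Information Theory* 11(1): 3–18.

Kale, A.; Kulkarni, R.; and Garg, N. 2025. Fairly dividing non-identical random items: Just sample or match. arXiv:2512.17238. Conference version in *IJCAI* 2026. Theorem numbers refer to the arXiv version.

Li, Z.; Ling, Y. H.; Scarlett, J.; and Suksompong, W. 2026. Envy-free allocation of indivisible goods via noisy queries. arXiv:2602.06361.

Manurangsi, P. 2026. Envy-free allocations for random non-additive valuations. arXiv:2610.34434.

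Manurangsi, P.; and Suksompong, W. 2020. When do envy-free allocations exist? *SIAM Journal on Discrete Mathematics* 34(3): 1505–1521.

Manurangsi, P.; and Suksompong, W. 2021. Closing gaps in asymptotic fair division. *SIAM Journal on Discrete Mathematics* 35(2): 668–706.

Oh, H.; Procaccia, A. D.; and Suksompong, W. 2021. Fairly allocating many goods with few queries. *SIAM Journal on Discrete Mathematics* 35(2). arXiv:1807.11367.

Sudakov, B.; and Vu, V. H. 2008. Local resilience of graphs. *Random Structures and Algorithms* 33(4): 409–433.

Wu, Z. 2026. Asymptotic subsidies for envy-free allocation. arXiv:2610.10272.
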